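\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\FAC}{\mathrm{FAC}^0_{\R^k}}
\newcommand{\FACR}{\mathrm{FAC}^0_{\R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\val}{\mathit{val}}
\newcommand{\nr}{\mathit{nr}}
\newcommand{\dep}{\mathit{depth}}
\newcommand{\ol}[1]{\overline{#1}}

\title{Graph Neural Networks and Arithmetic Circuits:\\ A Short Proof of the Correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}

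\begin{document}
\maketitle

\begin{abstract}
Barlag, Holzapfel, Strieker, Virtema and Vollmer showed that graph neural networks and constant-depth arithmetic circuits over the reals simulate each other. We give short proofs of both simulations. A layer of a network is computed by two explicit formulas in the prefix sums of the adjacency matrix. Conversely, once dummy successors are attached, a gate is identified by its degree, and its node needs just one sum or product to evaluate it. The number of layers equals the depth of the circuit, and one network serves all input lengths. We also show that the normal form used in the original proof does not allow this last conclusion.
\end{abstract}

\section{Introduction}

The expressive power of \emph{graph neural networks (GNNs)} has been measured against the Weisfeiler--Leman algorithm \cite{Xu,Morris}, counting logics \cite{Barcelo} and Boolean threshold circuits \cite{Grohe}. Barlag et al.\ \cite{B24} compared GNNs with a model that computes exactly with real numbers. In their \emph{circuit GNNs (C-GNNs)}, a node is updated by a constant-depth arithmetic circuit that reads its own feature and those of its neighbors.

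Their main result is that C-GNNs have the same power as arithmetic circuits of constant depth and polynomial size, in the sense of two simulations. A circuit that receives the adjacency matrix and the features of a graph can compute the output of a C-GNN \cite[Theorem 3.6]{B24}. A C-GNN that receives the graph of a normalized circuit, with input values at the input gates and gate numbers elsewhere, can evaluate it in as many layers as the circuit is deep \cite[Theorems 3.11, 3.12 and 3.17]{B24}.

\textbf{Our motivation.}
Most of the work in the original proofs goes into locating data. In the first simulation, the neighbors of a node are collected by a sorting circuit built from pairwise comparisons. In the second, the circuit is unfolded until internal gates have one successor and all paths have equal length. A node then looks up its depth, type and successor in interpolated tables of gate numbers. These numbers have to survive the activation functions, which calls for inverses and renumbering. Further lemmas pass from $\R$ to $\R^k$.

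Two observations make these steps unnecessary. First, the position of a neighbor in the list of all neighbors is a prefix sum of the adjacency row, so nothing has to be sorted. Second, a C-GNN has a separate circuit for each node degree. If distinct gates have distinct degrees, the model itself gives each gate its own circuit, so nothing has to be looked up.

\textbf{Main Results.}
We prove both simulations from the definitions, directly over $\R^k$. Theorem~\ref{thm:forward} simulates networks by circuits. Theorem~\ref{thm:back} is the converse, and Theorem~\ref{thm:act} is its variant in which the additional gate types are available to the network only as activation functions.

The converse theorems of \cite{B24} can be read in two ways, and we treat both.
\begin{itemize}
\item[--] \emph{One network for each input length.} This is what the construction in \cite{B24} provides, since its tables depend on the simulated circuit. Theorems~\ref{thm:back} and~\ref{thm:act} imply it, with our normal form in place of the original one. Theorem~\ref{thm:single} also derives it for the original graphs.
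\item[--] \emph{One network for all input lengths.} This is how the theorems are worded. Taken literally it is false, and Theorems~\ref{thm:back} and~\ref{thm:act} prove it with three adjustments. The circuits are normalized by attaching dummy successors. Unary gates may have several successors. In the variant with activation functions, circuits that share a network have their activations at the same depths. Proposition~\ref{prop:sharp} shows that none of the three can simply be omitted.
\end{itemize}
Theorem~\ref{thm:act} also removes the injectivity assumption on activation functions made in \cite{B24}. It covers step functions, for example.

\textbf{Organization.}
Section~\ref{sec:prelim} fixes the notation for graphs and circuits. Subsection~\ref{sec:model} recalls C-GNNs, and Subsections~\ref{sec:forward} and~\ref{sec:back} contain the two simulations. Section~\ref{sec:concl} closes with a question. The counterexamples, on which no other result depends, are in the appendix.

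\textbf{Related Work.}
The model, the encodings and the correspondence are due to Barlag et al.\ \cite{B24}. We keep two of their ideas: running the node circuits of all arities and selecting the right result, and cancelling the known feature of a successor by subtraction or division. The proof of Theorem~\ref{thm:single} also follows their use of interpolation and of preimages under the activation function.

The same authors extended the correspondence to recurrent models \cite{B26}. There they pad the arity of halting functions so that the arity determines the function \cite[Remark 2]{B26}, which is the principle we apply to gates. Our comparison with that paper is limited to its introduction and definitions, so we claim no priority over its simulation proofs for identifying gates by degrees. Encoding colors of vertices by degrees is folklore; see \cite{Cui} for a use in connection with GNNs. Packing an array by prefix sums is a standard parallel algorithm \cite{Blelloch}. Ehrmuth and Strieker \cite{ES} study a corresponding connection between arithmetic circuits and transformers.

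\section{Preliminaries}\label{sec:prelim}

Fix a dimension $k\ge 1$ and write $[n]=\{1,\dots,n\}$. Arithmetic on $\R^k$ is componentwise, and a real $r$ also stands for the vector $(r,\dots,r)$. An \emph{activation function} is a function $\R\to\R$, applied to each component. A \emph{labeled graph} $\G=(V,E,h)$ is an undirected graph with ordered vertex set and \emph{features} $h\colon V\to\R^k$.

\begin{definition}
Let $\A$ be a set of functions $\R^k\to\R^k$. An \emph{arithmetic circuit} is a simple directed acyclic graph with the following kinds of gates:
\begin{itemize}
\item ordered input gates, and constant gates with values in $\R^k$, all of indegree $0$;
\item addition and multiplication gates of arbitrary indegree;
\item \emph{unary} gates, which apply a function from $\A$ (\emph{$\A$-gates}) or a projection that moves one component to a given position and sets the others to $0$;
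\item ordered output gates of indegree $1$ and outdegree $0$, which copy their predecessor.
\end{itemize}
We write $\val(g)$ for the value of gate $g$ on the input under consideration. The \emph{size} of the circuit is its number of gates, and its \emph{depth} is the maximal length of an input--output path. For a gate $g$ reachable from an input, $\dep(g)$ is the maximal length of a path from an input to $g$. The \emph{degree} of a gate is the sum of its indegree and outdegree.
\end{definition}

\begin{definition}
An \emph{$\FAC[\A]$-circuit family} is a sequence $\C=(C_n)_{n\ge1}$ of circuits of polynomial size and bounded depth, where $C_n$ has $n$ inputs. Its depth is the maximal depth of its members. We omit $[\A]$ if $\A$ is empty. The prefix $t$ indicates that each $C_n$ is \emph{tail-symmetric}: its function is invariant under permutations of all arguments but the first.
\end{definition}

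\begin{remark}
In \cite{B24}, unary gates have outdegree $1$. This gives the same class of functions, because an addition gate of indegree $1$ can be inserted after each unary gate.
\end{remark}

For a finite set $X\subseteq\R$ and $a\in X$, the Lagrange polynomial
\[
\delta^X_a(t)=\prod_{b\in X\setminus\{a\}}\frac{t-b}{a-b}
\]
is $1$ at $a$ and $0$ on the rest of $X$. The denominators are constants, so this expression is a circuit of constant depth and size $O(|X|)$.

\section{Circuit Graph Neural Networks and their Simulations}

\subsection{Model of Computation}\label{sec:model}

\begin{definition}[\cite{B24}]
A \emph{$(t\FAC[\A],\mathcal B)$-GNN} $\NN$ with $d$ layers specifies, for each $i\in[d]$, a $t\FAC[\A]$-circuit family $(F^{(i)}_m)_{m\ge1}$ with one output and a function $\sigma_i\in\mathcal B$. Layer $i$ simultaneously replaces the feature $t$ of every node by
\[
\sigma_i\bigl(F^{(i)}_{m+1}(t,y_1,\dots,y_m)\bigr),
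\]
where $m$ is the degree of the node and $y_1,\dots,y_m$ are the features of its neighbors. The labeled graph obtained from $\G$ after all $d$ layers is $f_\NN(\G)$.
\end{definition}

\subsection{Simulating C-GNNs with prefix sums}\label{sec:forward}

The encoding $\langle\G\rangle\in(\R^k)^{n^2+n}$ of a labeled graph with $n$ nodes lists the entries of the adjacency matrix row by row, and then the features.

\begin{theorem}\label{thm:forward}
For every $(t\FAC[\A],\A\cup\{\id\})$-GNN $\NN$, some $\FAC[\A]$-circuit family maps $\langle\G\rangle$ to $\langle f_\NN(\G)\rangle$ for all labeled graphs $\G$.
\end{theorem}

\begin{proof}
Consider a layer with circuits $(F_m)_m$ and activation $\sigma$. Let $x_1,\dots,x_n$ be the current features, and let $a_1,\dots,a_n$ be the adjacency row of a node $v$. With $X=\{0,\dots,n\}$ and $s_j=a_1+\dots+a_j$, put
\[
y_r=\sum_{j=1}^n a_j\,\delta^X_r(s_j)\,x_j\quad(r\in[n]),
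\qquad
x'_v=\sigma\Bigl(\sum_{m=0}^n\delta^X_m(s_n)\,F_{m+1}(x_v,y_1,\dots,y_m)\Bigr).
\]
The coefficient $a_j\delta^X_r(s_j)$ is $1$ if $j$ is the $r$th neighbor of $v$, and $0$ otherwise. As $s_n$ is the degree of $v$, the vectors $y_1,\dots,y_{s_n}$ are the features of its neighbors, and $x'_v$ is its new feature.

These formulas are a circuit of constant depth and size polynomial in $n$. Take one copy for each node, compose the constantly many layers, and pass the adjacency matrix on unchanged.
\end{proof}

\subsection{Simulating arithmetic circuits with node degrees}\label{sec:back}

\begin{definition}
Let $C$ be a circuit with a \emph{numbering} $\nr$ of its gates by distinct nonzero reals. For an input $\ol x$, let $\G_{C,\ol x}$ be the underlying undirected graph of $C$, in which the input gates hold $\ol x$ and every other gate $g$ holds $\nr(g)$. A network $\NN$ \emph{simulates} $C$ if, for every $\ol x$, each output gate $o$ holds $\val(o)$ in $f_\NN(\G_{C,\ol x})$.
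\end{definition}

We use two conventions that are tacit in \cite{B24}, where the simulation divides by gate numbers and evaluates $g$ in layer $\dep(g)$. Gate numbers are nonzero, and each output of a simulated circuit is reachable from an input. (A constant output $c$ can be written as $0\cdot x_1+c$.)

\begin{definition}
A circuit family is in \emph{degree normal form} if, for each $m\ge2$, at most one gate in the entire family has degree $m$.
\end{definition}

\begin{lemma}\label{lem:pad}
Every $\FAC[\A]$-circuit family can be brought into degree normal form, with polynomial size, without changing its function or its input--output paths. In particular, its depth is unchanged.
\end{lemma}

\begin{proof}
Go through the gates of degree at least $2$ in $C_1,C_2,\dots$ in turn. To such a gate of $C_n$, attach new addition gates of degree $1$ as successors until its degree exceeds $n$ and the degree of the gate treated before it. The new gates lead to no output. If $C_1,\dots,C_n$ originally have $S$ gates in total, each gate of $C_n$ ends with degree at most $2S$. So $C_n$ gains at most $2S^2$ gates.
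\end{proof}

Call a gate \emph{inner} if it lies strictly inside an input--output path. For an inner gate $g$, let $P(g)$ be the set of its predecessors that are reachable from an input, including inputs themselves. Let $Q(g)$ be the set of its other neighbors. These are successors of $g$ or unreachable from the inputs. Hence:
\begin{equation}\label{eq:order}
\begin{array}{l}
\text{each gate in $P(g)$ is an input or an inner gate of depth less than $\dep(g)$;}\\
\text{no gate in $Q(g)$ is an input or an inner gate of depth at most $\dep(g)$.}
\end{array}
\end{equation}
A node cannot tell these two sets apart. It does not have to if the features on $Q(g)$ are known in advance.

\begin{lemma}\label{lem:rule}
Let $g$ be an inner gate and let $\nu$ assign nonzero reals to the gates in $Q(g)$. There is a constant $c\in\R^k$, independent of the input, such that
\[
\varphi_{g,\nu}(\ol y)=
\begin{cases}
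c\cdot\prod_j y_j & \text{if $g$ is a multiplication gate,}\\
c+\sum_j y_j & \text{if $g$ is an addition gate,}\\
\tau\bigl(c+\sum_j y_j\bigr) & \text{if $g$ is a unary gate computing $\tau$}
\end{cases}
\]
equals $\val(g)$ whenever $\ol y$ lists $\val(u)$ for $u\in P(g)$ and $\nu(u)$ for $u\in Q(g)$, in any order.
\end{lemma}

\begin{proof}
Let $K$ be the set of predecessors of $g$ outside $P(g)$. Their values do not depend on the input. Take $c=\prod_{u\in K}\val(u)\big/\prod_{u\in Q(g)}\nu(u)$ in the first case, and $c=\sum_{u\in K}\val(u)-\sum_{u\in Q(g)}\nu(u)$ in the other two.
\end{proof}

By Lemma~\ref{lem:pad}, the next theorem applies to every family after normalization. It corresponds to \cite[Theorem 3.12]{B24} and, for $\A=\emptyset$, to \cite[Theorem 3.11]{B24}.

\begin{theorem}\label{thm:back}
Let $\C$ be an $\FAC[\A]$-circuit family of depth $d$ in degree normal form, with arbitrary numberings. Then one $(t\FAC[\A],\{\id\})$-GNN with $d$ layers simulates all circuits of $\C$.
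\end{theorem}

\begin{proof}
In layer $d$, every node sums the features of its neighbors. For $i<d$, put
\begin{equation}\label{eq:layer}
F^{(i)}_{m+1}(t,\ol y)=
\begin{cases}
\varphi_{g,\nr}(\ol y) & \text{if $\C$ has an inner gate $g$ of depth $i$ and degree $m$,}\\
t & \text{otherwise.}
\end{cases}
\end{equation}
An inner gate has degree at least $2$, so no other gate of the family shares its degree. Thus \eqref{eq:layer} is well defined. Its circuits are tail-symmetric, of constant depth and of size $m+O(1)$.

Before layer $d$, only inner gates change their features, and an inner gate $g$ does so only in layer $\dep(g)$. By \eqref{eq:order} and induction on the depth, at the start of that layer the gates in $P(g)$ hold their values, while those in $Q(g)$ still hold their numbers. So $g$ obtains $\val(g)$ by Lemma~\ref{lem:rule}. In layer $d$, each output gate copies its only neighbor, which is an input or an inner gate and therefore holds its value.
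\end{proof}

For example, in the circuit for $(x_1+x_2)\cdot x_3$ both arithmetic gates have degree $3$. Attach one dummy successor to the product, and number the sum, the product, the output and the dummy $1,2,3,4$. In layer $1$, nodes of degree $3$ compute $y_1+y_2+y_3-2$. In layer $2$, nodes of degree $4$ compute $y_1y_2y_3y_4/12$. In layer $3$, the output copies the result.

Now let $\A$ consist of activation functions, and suppose that the network may use them only as such. It must then apply them to all nodes at once, so the $\A$-gates of the circuit have to be arranged in layers.

\begin{definition}
A circuit has \emph{pattern} $(\sigma_1,\dots,\sigma_{d-1})\in(\A\cup\{\id\})^{d-1}$ if all its input--output paths have length $d$ and, for each $i<d$, either all inner gates of depth $i$ are $\A$-gates computing $\sigma_i$, or none of them is an $\A$-gate and $\sigma_i=\id$.
\end{definition}

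Theorem 3.17 of \cite{B24} assumes that the circuits are in \emph{function-layer form}. This requires equal path lengths and a single gate type at each depth, so every such circuit has a pattern. It also assumes that each function in $\A$ is injective on an infinite set, so these functions have infinite range.

Let $\varphi^\circ_{g,\nu}$ be $\varphi_{g,\nu}$ with the outer $\tau$ removed if $g$ is an $\A$-gate, and $\varphi_{g,\nu}$ itself otherwise. Its circuit has no $\A$-gates. For an inner gate of depth $i$ in a circuit with the above pattern, $\varphi_{g,\nu}=\sigma_i\circ\varphi^\circ_{g,\nu}$.

\begin{theorem}\label{thm:act}
Let $\A$ be a set of activation functions, none identically zero, and let $\C$ be an $\FAC[\A]$-circuit family in degree normal form, with arbitrary numberings. For each pattern $(\sigma_1,\dots,\sigma_{d-1})$, one $(t\FAC,\A\cup\{\id\})$-GNN with $d$ layers simulates all circuits of $\C$ with this pattern.
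\end{theorem}

\begin{proof}
Disregard the other circuits of $\C$. For $i\in[d-1]$, choose a real $c_i$ with $\sigma_i(c_i)\ne0$, and let $\nu_i$ be the constant function with value $\sigma_i(c_i)$. Let $\nu_0=\nr$. Give layer $i$ the activation $\sigma_i$, and replace the two values in \eqref{eq:layer} by $\varphi^\circ_{g,\nu_{i-1}}(\ol y)$ and $c_i$, respectively.

After layer $i$, the inner gates of depth $i$ hold their values and all other gates hold $\sigma_i(c_i)$. Indeed, let $g$ be inner of depth $i$. As all input--output paths have equal length, the gates in $P(g)$ have depth exactly $i-1$. By induction and \eqref{eq:order}, they hold their values at the start of layer $i$, and each $u\in Q(g)$ holds $\nu_{i-1}(u)$. So Lemma~\ref{lem:rule} applies. The predecessor of each output gate has depth $d-1$, and layer $d$, with activation $\id$, copies its value as before.
\end{proof}

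\begin{remark}
These simulations preserve uniformity, given arithmetic on the real constants and evaluation of the functions in $\A$ on them. The formulas in Theorem~\ref{thm:forward} are explicit. After the padding of Lemma~\ref{lem:pad}, a gate of degree $m\ge2$ can only lie in one of $C_1,\dots,C_{m-1}$. So $F^{(i)}_{m+1}$ is found by generating these circuits and computing one constant.
\end{remark}

This completes both directions. If a separate network for each circuit is acceptable, Lemma~\ref{lem:rule} also works without dummy gates. The next theorem applies unchanged to the \emph{path-length normal form} of \cite{B24}, in which input--output paths have equal length and gates other than inputs and outputs have one successor. We need only the first condition, which any circuit attains at the same depth if its edges are subdivided by addition gates.

\begin{theorem}\label{thm:single}
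Let $C$ be a numbered circuit whose input--output paths all have length $d$. Then a $(t\FAC[\A],\{\id\})$-GNN with $d$ layers simulates $C$. If $C$ has a pattern whose functions have infinite range, so does a $(t\FAC,\A\cup\{\id\})$-GNN with $d$ layers. The node circuits have depth bounded by an absolute constant, and size polynomial in their arity and the size of $C$.
\end{theorem}

\begin{proof}
We prove the second claim. For the first, take all $\sigma_i=\id$ and read $\varphi$ for $\varphi^\circ$. Let $\nu_0=\nr$. For $i\in[d-1]$, choose reals $c_i(u)$, one for each gate $u$, such that the values $\nu_i(u)=\sigma_i(c_i(u))$ are distinct and nonzero. With $X$ the range of $\nu_{i-1}$, let layer $i$ apply $\sigma_i$ to
\[
\sum_{u}\delta^X_{\nu_{i-1}(u)}(t)\cdot
\begin{cases}
\varphi^\circ_{u,\nu_{i-1}}(\ol y) & \text{if $u$ is inner of depth $i$,}\\
c_i(u) & \text{otherwise.}
\end{cases}
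\]
This expression is tail-symmetric and meets the bounds on depth and size. At a gate $u$ holding $\nu_{i-1}(u)$, only the summand for $u$ survives. By induction, \eqref{eq:order} and Lemma~\ref{lem:rule}, after layer $i$ the inner gates of depth $i$ hold their values, and each gate $u$ that is neither an input nor inner of depth at most $i$ holds $\nu_i(u)$. Layer $d$ is as before.
\end{proof}

Finally, we record why the statements about a single network differ from the wording in \cite{B24}. The proof is in the appendix.

\begin{proposition}\label{prop:sharp}
Let $k=1$. The following hold however the gates are numbered.
\begin{enumerate}
\item[(a)] Some $\FACR$-circuit family of depth $2$ in path-length normal form is not simulated by any single $(t\FACR,\{\id\})$-GNN with $2$ layers.
\item[(b)] Suppose that $\A$-gates must have outdegree $1$. For some $\A$ and some $\FACR[\A]$-circuit family of depth $2$, no equivalent family of depth $2$ is simulated by a single $(t\FACR[\A],\{\id\})$-GNN with $2$ layers.
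\item[(c)] Let $\sigma$ be the sigmoid. For some $\FACR[\{\sigma\}]$-circuit family in function-layer form, no equivalent family is simulated by a single $(t\FACR,\{\sigma,\id\})$-GNN.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:concl}

The correspondence between C-GNNs and arithmetic circuits follows from prefix sums in one direction and from distinct degrees in the other. The networks in Theorems~\ref{thm:back} and~\ref{thm:act} use little of the generality of C-GNNs: a node aggregates by one sum or product and corrects the result by one constant.

Proposition~\ref{prop:sharp}(a) concerns networks with exactly as many layers as the circuit is deep. We leave open whether a larger constant number of layers lets one network of dimension $1$ simulate an unpadded family with suitably chosen distinct gate numbers.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:sharp}}

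\begin{proof}[Proof of (a)]
Let $C_{6j}$ consist of $j$ copies of the depth-$2$ circuit for $x+y+z$ and $j$ copies of the one for $xyz$, all disjoint. The other members of the family just sum their inputs. Suppose that a network with two layers simulates them all, and put $p=F^{(1)}_2$, $q=F^{(1)}_5$ and $r=F^{(2)}_2$. These are polynomials, and $q$ is symmetric in its last four arguments.

In a copy whose arithmetic gate has number $t$ and whose output gate has number $s$, the output gate ends with
\[
r\bigl(p(s,t),\,q(t,x,y,z,s)\bigr).
\]
This has degree $1$ in $x$. Degrees multiply under composition, so the univariate polynomial $r(p(s,t),\cdot)$ has degree $1$. According to the type of the copy, we therefore have an identity in $x,y,z$ of the form
\[
q(t,x,y,z,s)=\alpha(x+y+z)+\beta
\qquad\text{or}\qquad
q(t,x,y,z,s)=\alpha\,xyz+\beta,
\qquad\text{with }\alpha\ne0.
\]
Let $T_+$ and $T_\times$ be the sets of $t\in\mathbb C$ for which the respective identity holds with some complex $s$, $\alpha\neq0$ and $\beta$. Both sets are infinite, since the gate numbers in each $C_{6j}$ are distinct.

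By Chevalley's theorem, the projection to one coordinate of a subset of $\mathbb C^N$ defined by finitely many polynomial equations and inequations is finite or cofinite \cite[Section 3.2]{Marker}. So $T_+$ and $T_\times$ are cofinite and share a point $t$. Let $s,\alpha,\beta$ and $s',\alpha',\beta'$ be its respective witnesses. By the symmetry of $q$,
\[
\alpha(x+y+s')+\beta=q(t,x,y,s',s)=q(t,x,y,s,s')=\alpha's\,xy+\beta'.
\]
Comparing the coefficients of the monomial $x$ gives $\alpha=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\A=\{x\mapsto x^j\mid j\ge2\}$, and let $C_n$ compute $x_1^{n+1}$ with one $\A$-gate. Circuits are simple graphs, so sums, products and projections of depth $1$ are multilinear. In any equivalent circuit of depth $2$, the predecessor of the output is thus an $\A$-gate that reads $x_1$. It has degree $2$. If its number is $t$ and that of the output is $s$, the output gate ends with
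\[
F^{(2)}_2\bigl(F^{(1)}_2(s,t),\,F^{(1)}_3(t,x_1,s)\bigr).
\]
This is a polynomial whose degree in $x_1$ is bounded independently of $n$, so it differs from $x_1^{n+1}$ for large $n$.
\end{proof}

\begin{proof}[Proof of (c)]
Let $C_n$ compute $\sigma(x_1)$ with one $\sigma$-gate for even $n$, and $x_1$ with one addition gate for odd $n$. Fix a network. If all its activations are $\id$, then on each graph its outputs are polynomials in the inputs, so it fails for even $n$. Otherwise all features lie in $(0,1)$ after the last layer with activation $\sigma$. On each graph the remaining layers are polynomial maps, so the outputs are bounded functions of the inputs, and the network fails for odd $n$.
\end{proof}

\end{document}
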